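# Memory Trade-offs for One-Pass Chromatic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic Learning turns sparse examples into a few categorical columns by coloring the feature co-occurrence graph. That graph can be quadratic in the number of features $D$. We show that it need not be stored. If the graph of $n\ge D$ iid examples is $q$-colorable, one pass finds a coloring with $(2q)^{t+1}$ colors under which a new example has a collision with probability $O(D\log q/n)$. For fixed $q$ and sparsity, and $1\le t\le\log_2\log_9D$, the memory is $\tilde O(D^{1+3/2^t})$. Near-linear memory therefore suffices for polylogarithmically many colors. The algorithm calls an exact coloring subroutine, so the guarantee concerns memory and not running time. The same method improves the space for distinguishing chromatic number at most $q$ from more than $q^t$, in random-order edge streams of known length, from $\tilde O(D^{1+1/t})$ to $\tilde O(D^{1+2^{-\Omega(t)}})$ for fixed $q$ and $t$. We also prove that no such improvement is possible if the coloring must be proper on every training example. For fixed $t$ and $q\ge36t^2$, fitting $D^2$ iid pairs in one pass with $q^t$ colors takes memory $D^{1+\Theta(1/t)}$.

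## 1 Introduction

Sparse datasets often have tens of millions of features, of which only a few are active in any example. Features that never occur together can share a categorical column. Feinberg and Bailis [1] built Chromatic Learning (CL) on this observation. They collect the co-occurrence graph $G$ of the training set, color it, and use each color as an input column. A new example is represented without loss unless two of its features share a color, which is called a collision.

CL is meant for settings where memory is scarce, but its first step stores $G$. This is expensive even when very few colors suffice. Three one-hot encoded variables with large vocabularies already give a 3-colorable graph with a quadratic number of edges. The hashing trick [2] stores almost nothing, but its collision rate does not improve with more data. We ask how much memory is needed to learn a coloring with few colors and few collisions.

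The best previous trade-off that we know follows from work of Assadi, Sundaresan and Yazdanyar [4]. With $D$ features, $D^2$ examples of bounded size and a $q$-colorable graph, their method uses $q^t$ colors and memory $\tilde O(D^{1+1/t})$. At near-linear memory it uses $q^{\Theta(\log D/\log\log D)}$ colors.

We find that the answer depends on whether the coloring must *fit*, meaning be proper on all of $G$, or only *generalize*.

1. **Generalizing is cheap** (Theorem 1). For fixed $q$ and sparsity, $(2q)^{t+1}$ colors need only $\tilde O(D^{1+3/2^t})$ memory, for $t$ up to $\log_2\log_9D$. The collision bound is, up to a constant, the usual one for an optimal coloring of all of $G$.
2. **So is estimating the chromatic number** (Theorem 2). The same exponent holds for distinguishing $\chi\le q$ from $\chi>(2q)^{2t+2}$ in a random-order edge stream of known length.
3. **Fitting is expensive** (Theorem 3). For iid examples, and $q$ large compared with $t$, the excess exponent $1/t$ is optimal up to a constant factor.

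The algorithms run in polynomial time apart from calls to a subroutine that $q$-colors a stored subgraph. That task is NP-hard in general. The lower bound allows unlimited computation.

## 2 Related Work

This work draws on feature compression, streaming graph algorithms and property testing. We take them in turn.

### 2.1 Hashing and Feature Bundling

Hashing into $m$ columns makes a given pair collide with probability $1/m$ [2]. Exclusive feature bundling [3] and CL [1] avoid collisions by using the observed co-occurrences. To shrink the graph, [1] proposes keeping only edges that appear several times. Its generalization theorem requires more colors than twice the maximum degree of the remaining graph. Our bounds make no assumption on degrees.

### 2.2 Coloring in Data Streams

Near-linear memory suffices to color a graph of maximum degree $\Delta$ with $\Delta+1$ colors [5], or with a number of colors close to its degeneracy [6]. Both quantities can be $\Omega(D)$ for bipartite graphs.

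The regime of few colors was studied in [4]. For adversarial edge orders, that paper proves nearly quadratic lower bounds; see also [7]. For random orders, it gives the $\tilde O(D^{1+1/t})$ algorithm, and a quadratic lower bound for separating $q$ from $\Omega(q^2)$.

We restate the algorithm for $n\ge D$ iid examples, since it is our baseline. Put $\lambda=D\ln q+\ln(100t)$ and $\ell=\lceil\lambda(100n/\lambda)^{1/t}\rceil$. Start with the constant coloring. In each of $t$ stages, store the next $\ell$ examples that have a collision, $q$-color them, and take the product with the current coloring.

A union bound over $q^D$ colorings [8] shows that, with probability $0.99$, every full stage multiplies the collision probability by at most $\lambda/\ell$. After $t-1$ stages, at most $\ell/100$ colliding examples are expected to remain. So with probability $0.98$ the last stage stores all of them, and the result fits $G$.

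### 2.3 Vertex Sampling and Induced Matchings

Extending a coloring from a vertex sample is a classical idea in property testing [9, 10], also analyzed through graph containers [11]. Repeated square-root reductions of the degree appear in streaming algorithms for greedy maximal independent sets [12]. Our algorithm combines these two ideas. Its key step shows that any proper coloring of the sample can be used, even one that extends to no proper coloring of the graph.

Our lower bound follows the nested cluster construction used for adversarial orders in [4]. The clusters come from the induced-matching constructions of [13, 14, 15], and the information argument is a direct sum in the style of [16]. The new difficulty is that an iid stream has no adversarial order and keeps repeating its frequent edges.

## 3 One-Pass Chromatic Learning

Let $\mu$ be a distribution on subsets of $[D]$ of size at most $\eta$. The training examples $T_1,\dots,T_n$ are iid from $\mu$. The graph $G$ joins two features if some $T_i$ contains both. For a coloring $c$, write
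$$\operatorname{err}(c)=\Pr_{T\sim\mu}\big[\,|c(T)|<|T|\,\big].$$
Dropping colliding features changes a $1$-Hamming-Lipschitz function by at most $\eta\operatorname{err}(c)$ on average. This is the notion of fidelity used in [1].

Memory is counted in bits, and $\tilde O$ hides factors polynomial in $\log(Dn)$. Throughout, $2\le q\le D$.

### 3.1 Refinement from a Feature Sample

The basic operation is a *round*. It takes a feature set $U$ and parameters $0<p<1$ and $L\ge2$. It reads three consecutive segments of a stream of pairs, which form graphs $H_1,H_2,H_3$ on $U$.

Before reading, the round draws three sets by independent coin flips:

- a sample $S\subseteq U$, at rate $p$;
- anchors $F\subseteq S$, at rate $1/L$;
- probes $R\subseteq U\setminus S$, at rate $r=p/(qL^2)$.

It then proceeds as follows.

1. Store $H_1[S]$ and compute a proper $q$-coloring $\varphi$ from this graph alone. If there is none, halt and report $\chi(G)>q$.
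2. For each color $i$, let $A_i$ be the set of features in $U\setminus S$ with no $H_2$-neighbor in $F\cap\varphi^{-1}(i)$.
3. Let $B_i$ be the set of features in $A_i$ with no $H_3$-neighbor in $A_i\cap R$.

Feature $v$ receives the least $i$ with $v\in B_i$. If there is no such $i$, and in particular if $v\in S$, the feature is *deferred*. Steps 2 and 3 use $O(q)$ bits per feature.

If the input has average degree $\Delta$, step 1 stores about $p^2\Delta|U|$ edges. We prove that few features are deferred and that the monochromatic edges have average degree $O(q^2L^2/p)$. Taking $p=\Delta^{-1/2}$ thus reduces the degree to roughly $\sqrt\Delta$ while storing about $|U|$ edges.

### 3.2 The Full Algorithm

Fix an integer $t\ge1$ with $D\ge9^{2^t}$, and set
$$\sigma=D^{2^{-t}},\qquad L=4(1+\ln q)\,t\sigma,\qquad p_j=D^{-2^{-j}}\quad(1\le j\le t).$$

A *phase* consists of $t$ rounds. Round $j$ uses $p_j$ and runs on the features not yet deferred in the phase. It ignores every pair whose features received different colors in an earlier round of the phase. A feature that survives all $t$ rounds gets a *class*, consisting of the phase number and its $t$ colors.

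The first phase starts with all features, and each later phase starts with those deferred in the previous one. After $2^t$ phases, the remaining features form one extra class. This uses $J=3t2^t$ segments.

Finally, the algorithm reads a last part of the stream, called the *tail*. It stores the distinct tail pairs that lie within a class. It $q$-colors this graph, or reports $\chi(G)>q$ if that is impossible. The output color of a feature is its class together with this last color. The number of output colors is at most
$$q\big((2q)^t+1\big)\le(2q)^{t+1}.$$
The algorithm aborts if it would exceed its memory budget.

### 3.3 Guarantees

**Theorem 1.** *Let $t\ge1$ and $n\ge D\ge9^{2^t}$. There is a one-pass algorithm with memory $\tilde O(\eta^2q^2D^{1+3/2^t})$ that has the following property for every $\mu$. With probability at least $0.9$, it either correctly reports $\chi(G)>q$, or outputs a coloring $c$ with at most $(2q)^{t+1}$ colors and*
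$$\operatorname{err}(c)\le\frac{2(D\ln q+5)}{n}.$$

For $D\ge81$, take $t=\lfloor\log_2\log_9D\rfloor$. The memory is then $\tilde O(\eta^2q^2D)$, and the number of colors is at most $2q(\log_9D)^{\log_2(2q)}$.

**Theorem 2.** *Let $t\ge1$ and $D\ge9^{2^t}$. Suppose the edges of a simple graph $G$ on $D$ vertices arrive in uniformly random order, and their number is known. There is a one-pass algorithm with memory $\tilde O(q^2D^{1+3/2^t})$ that distinguishes $\chi(G)\le q$ from $\chi(G)>(2q)^{2t+2}$ with probability at least $0.9$.*

Both theorems are proved in Appendix A.

## 4 Evaluation

Our evaluation is analytical. We compare Theorem 1 first with specific baselines, and then with every one-pass method that fits the training graph.

### 4.1 Baselines

| method | colors | memory | fits $G$ | bound on $\operatorname{err}$ |
|---|---|---|---|---|
| hashing [2] | $m$ | $\tilde O(1)$ | no | $O(1/m)$ |
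| store $G$, color optimally | $q$ | $\tilde O(D^2)$ | yes | $O(D/n)$ |
| stagewise product [4] | $q^t$ | $\tilde O(D^{1+1/t})$ | yes | $O(D/n)$ |
| Theorem 1 | $(2q)^{t+1}$ | $\tilde O(D^{1+3/2^t})$ | no | $O(D/n)$ |

*Table 1: Guarantees for $n=D^2$ and $\chi(G)\le q$, with $\eta$, $q$ and $t$ fixed.*

### 4.2 The Cost of Fitting

For the lower bound, an algorithm may know its position in the stream and use unlimited computation and randomness. Only the state carried between examples is charged. The output is computed from the final state and the random bits.

**Theorem 3.** *Let $t\ge1$, $k\ge2$, $D\ge(60kt)^{660t^2}$ and $n=D^2$. Consider a one-pass algorithm that has at most $D^{1+1/(300t)}$ bits of memory and outputs a coloring with fewer than $k^t$ colors. There is a distribution on pairs, whose entire support is a $(kt+2)$-colorable graph, such that the output fits the $n$ training examples with probability at most $2D^{-1/(300t)}$.*

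The proof is in Appendix B. We have not optimized its constants.

**Corollary 4.** *Fix $t\ge1$, $q\ge36t^2$ and $q^t\le m\le(2q)^t$. Consider $n=D^2$ iid pairs from a distribution with $q$-colorable support, with $D$ large. The worst-case memory needed to fit $G$ in one pass, with $m$ colors and probability $0.9$, lies between*
$$D^{1+1/(600t)}\quad\text{and}\quad\tilde O(D^{1+1/t}).$$
*If $t\ge2$ and $m=(2q)^t$, memory $\tilde O(D^{1+6/2^t})$ suffices to reach $\operatorname{err}=O(D/n)$.*

*Proof.* Let $k=\lfloor(q-2)/(2t)\rfloor$. Since $2t\le\sqrt q/3$, we have $k\ge2\sqrt q$, and so $k^{2t}>m$. Apply Theorem 3 with $2t$ in place of $t$. The upper bounds come from Section 2.2, and from Theorem 1 with $t-1$ in place of $t$. ∎

## 5 Discussion

The gap between fitting and generalizing comes from rare edges. In the hard distribution, a few edges appear once, before the stream has revealed which edges are worth remembering. An algorithm with little memory forgets them and must then guard against all the edges they might have been. A learner that only needs to generalize can ignore them. This supports the suggestion in [1] that a useful coloring need not respect every observed co-occurrence.

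The algorithm also has a consequence for graphs alone. For $D\ge9^{2^t}$, every $D$-vertex graph with chromatic number above $(2q)^{t+1}$ has a subgraph with $\tilde O(q^2D^{1+3/2^t})$ edges that is not $q$-colorable. To see this, apply Proposition 6 below with $\kappa=1$, taking every segment and the tail to be the whole graph.

Three questions remain open. We do not know whether the rate $2^{-t}$ in Theorem 1 is optimal. Theorem 3 needs the chromatic number to grow with $t$, so it does not cover 3-colorable data. It also uses repeated edges, so it does not settle fitting for a simple graph in random order.

## 6 Conclusion

A chromatic representation can be learned in one pass without building the co-occurrence graph. For fixed chromatic number and sparsity, near-linear memory gives polylogarithmically many colors and collision probability $O(D/n)$. In the range of Corollary 4, requiring a proper coloring of the training set raises the excess memory exponent from exponentially small in $t$ to order $1/t$.

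## Broader Impact

These results concern memory requirements and have not been tested in a deployed system. The collision guarantee is an average over the data distribution, so collisions may be concentrated in rare subpopulations.

## A Analysis of the Algorithm

### A.1 One Round

Let $w$ assign a weight in $[0,1]$ to each pair in $U$. Call $(H_1,H_2,H_3)$ a *$w$-triple* if each pair $e$ lies in each $H_i$ with probability $w_e$, and the membership patterns of different pairs are independent. The three graphs may depend on one another.

**Lemma 5.** *Run a round on a $w$-triple. Count the quantities in (b) and (c) as zero if the round halts.*

*(a) The expected number of stored edges is $p^2\sum_ew_e$.*

*(b) The expected weight of pairs whose two features receive the same color is at most $q^2L^2|U|/p$.*

*(c) The expected number of deferred features is at most*
$$\Big(p+\frac{4(1+\ln q)}{L}\Big)|U|+\frac3p.$$

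*Proof.* Part (a) is immediate.

For (b), condition on $S$, on $F$, and on the membership patterns of all pairs that meet $S$. This fixes the sets $A_i$. For $v\in A_i$, put $a=\sum_{x\in A_i\setminus\{v\}}w_{vx}$. Then
$$\Pr[v\in B_i]=\prod_{x\in A_i\setminus\{v\}}(1-rw_{vx})\le\exp(-ra).$$
So $(v,i)$ contributes at most $a\exp(-ra)\le1/r$ to the expected monochromatic weight. Summing gives $q|U|/r=q^2L^2|U|/p$.

For (c), form one graph $H$ from three pieces: $H_1$ on pairs inside $S$, $H_2$ on pairs with exactly one feature in $S$, and $H_3$ on the other pairs. Given $(S,F)$, its edges are independent with probabilities $w_e$. Hence $H$ is independent of $(S,F)$.

For any map $\psi:F\to[q]$, define
$$A_i^\psi=\{v\in U: v\text{ has no }H\text{-neighbor in }\psi^{-1}(i)\},$$
$$\ell_\psi(v)=\min\Big(\{1\}\cup\big\{r\,|N_H(v)\cap A_i^\psi| : i\in[q],\ v\in A_i^\psi\big\}\Big).$$
The loss $\ell_\psi$ depends only on $(H,F,\psi)$.

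Let $\mathcal G$ be the event that the round does not halt, and on $\mathcal G$ put $\psi^*=\varphi|_F$. Then $A_i=A_i^{\psi^*}\setminus S$. By a union bound over the choice of probes, a feature $v\notin S$ is deferred with conditional probability at most $\ell_{\psi^*}(v)$.

*The loss is small on the sample.* Condition on $(H,S)$. This determines $\mathcal G$ and $\varphi$, while $F$ is still a subset of $S$ drawn at rate $1/L$. Let $d_i(x)$ be the number of $H$-neighbors of $x$ in $\varphi^{-1}(i)$. Since $\varphi$ is proper on $H[S]$, every $u\in S$ lies in $A^{\psi^*}_{\varphi(u)}$. Counting edges from their other endpoint gives
$$\sum_{u\in S}\ell_{\psi^*}(u)\le r\sum_{i=1}^q\sum_{x\in U}d_i(x)\,\mathbf 1\{x\in A_i^{\psi^*}\}.$$
Each summand has expectation $d_i(x)(1-1/L)^{d_i(x)}\le L$. Therefore
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{u\in S}\ell_{\psi^*}(u)\Big]\le rqL|U|=\frac{p|U|}{L}.\tag{1}$$

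*The loss generalizes.* Now condition on $(H,F)$ instead. Each feature outside $F$ lies in $S$ independently, with probability $(p-p/L)/(1-p/L)\ge p/2$. For fixed $\psi$, let
$$X_\psi=\frac p4\sum_{v\in U\setminus F}\ell_\psi(v)-\sum_{u\in S\setminus F}\ell_\psi(u).$$
Since $1-\exp(-x)\ge x/2$ on $[0,1]$, we have $\mathbb E\exp(X_\psi)\le1$. There are $q^{|F|}$ maps $\psi$, so Jensen's inequality gives
$$\mathbb E\max\{0,\max_\psi X_\psi\}\le\ln(1+q^{|F|})\le|F|\ln q+\ln2.$$
Remove the conditioning, use $\mathbb E|F|=p|U|/L$, and add (1). This yields
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{v\in U\setminus F}\ell_{\psi^*}(v)\Big]\le\frac{4(1+\ln q)|U|}{L}+\frac3p.$$
Adding $\mathbb E|S|=p|U|$ proves (c). ∎

### A.2 All Phases

Group the $J$ segments into consecutive triples. Call the stream *$\kappa$-regular*, for $\kappa\ge1$, if the following conditions hold.

1. Conditionally on the preceding segments, each triple is a $w$-triple for some weights $w$ determined by those segments.
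2. The weights of each triple are at most twice those of the preceding triple.
3. Conditionally on all segments, each pair $e$ occurs in the tail with probability at most $\kappa w_e$, where $w$ may be the weights of any of the triples.

The algorithm does not need to know the weights.

**Proposition 6.** *On a $\kappa$-regular stream, a memory budget of $\tilde O(\kappa q^2\sigma^3D)$ suffices for the following to hold with probability at least $0.97$. The algorithm either stores a graph that is not $q$-colorable, or outputs a proper coloring of the tail with at most $(2q)^{t+1}$ colors.*

*Proof.* Only the memory bound needs proof. We analyze the algorithm without a budget, and count all quantities after a halt as zero. Lemma 5 applies to each round conditionally on the past, with the ignored pairs given weight zero.

The first round of a phase stores at most $p_1^2D^2=D$ edges in expectation. For $j\ge2$, Lemma 5(b) and condition 2 bound the expected total weight entering round $j$ by $2q^2L^2D/p_{j-1}$. Since $p_j^2=p_{j-1}$, this round stores at most $2q^2L^2D$ edges in expectation.

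Let $u_h$ be the expected number of features left after $h$ phases. We have $\sum_jp_j\le2/\sigma$, $1/p_j\le\sqrt D$ and $\sigma\ge9$. Lemma 5(c) gives
$$u_{h+1}\le\frac3\sigma u_h+3t\sqrt D\le\sigma^{-1/2}u_h+3t\sqrt D.$$
Since $u_0=D=\sigma^{2^t}$, it follows that $u_{2^t}\le6t\sqrt D$. With probability at least $0.99$, the extra class therefore contains $O(t^2D)$ pairs.

For the other classes, apply Lemma 5(b) to the last round of each phase, and then condition 3. The expected number of distinct tail pairs within these classes is at most $2^t\kappa q^2L^2\sigma D$.

Apply Markov's inequality, with failure probability $0.01$ each time, to this count and to the total number of edges stored in all rounds. Since $2^t\le\log_9D$ and $L=\tilde O(\sigma)$, the bound follows. ∎

### A.3 The Two Input Models

*Proof of Theorem 1.* Give the $J$ segments independent Poisson lengths with mean $n/(4J)$. Abort if their total exceeds $n/2$, which has probability at most $\exp(-n/12)<0.01$. From each example in a segment that has at least two features, pass on one uniformly random pair. The tail consists of all pairs in the last $\lceil n/2\rceil$ examples.

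For the analysis, draw the segments from an unlimited iid sequence independent of the tail. This agrees with the algorithm except on the abort event.

Let $\pi_e$ be the probability that an example passes on $e$. By Poisson splitting, pairs occur independently in each segment, with probabilities
$$w_e=1-\exp\big(-n\pi_e/(4J)\big).$$
Also $\Pr[e\subseteq T]\le\eta^2\pi_e$. So $e$ occurs in the tail with probability at most $\min\{1,n\eta^2\pi_e\}\le8J\eta^2w_e$. The stream is $8J\eta^2$-regular, and Proposition 6 gives the memory bound. Every stored graph is a subgraph of $G$, so any report that $\chi(G)>q$ is correct.

The classes are independent of the tail. Given the classes, there are at most $q^D$ possible outputs. Let $\varepsilon=2(D\ln q+5)/n$. The probability that some possible output with error above $\varepsilon$ is proper on the tail is at most $q^D\exp(-\varepsilon n/2)<0.01$. The total failure probability is at most $0.05$. ∎

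*Proof of Theorem 2.* Generate the random order by giving each edge an independent uniform time in $[0,1]$. Divide $[0,1/10]$ into $J$ equal segments, and let the rest be the tail. The algorithm can simulate the boundaries by drawing multinomial counts, since it knows the number of edges.

Conditionally on the past, edges already seen have weight zero. All unseen edges have the same weight, between $1/(10J)$ and $1/(9J)$, and their times remain independent. So the stream is $10J$-regular.

Accept exactly when the algorithm outputs a coloring. If $\chi(G)\le q$, it accepts with probability at least $0.97$.

Now suppose $\chi(G)>m^2$, where $m=(2q)^{t+1}$. Let $E_1,\dots,E_{10}$ be the edge sets of the ten consecutive time intervals of length $1/10$. At most one of the graphs $G-E_i$ is $m$-colorable, because the product of two such colorings would be proper on $G$. By symmetry, the tail $G-E_1$ is $m$-colorable with probability at most $1/10$. The algorithm can accept only in that event. ∎

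## B Proof of the Lower Bound

We construct a random distribution on pairs and bound the average success probability. We may therefore fix the algorithm's random bits.

Let $h=\lfloor D^{1/(660t^2)}\rfloor\ge60kt$, and choose a prime $P$ with $h^3/2<P\le h^3$. Set
$$d=30t,\qquad\rho=P^{3d},\qquad B=\Big\lfloor\frac{D-2}{kP^d}\Big\rfloor,\qquad M=DP^t.$$
These choices give
$$P>\max\{dh^2,\,4k^2,\,10^5\},\qquad P^{220t^2}\le D\le P^{300t^2},\qquad B\ge D/P^{d+1}\ge\rho^{t+1}.\tag{2}$$
In particular, the algorithm has at most $M$ bits of memory.

### B.1 Blocks and Clusters

For each level $j\in[t]$, put $d_j=d-2(j-1)$. By pigeonhole, some set $\mathcal A_j\subseteq\{1,\dots,h\}^{d_j}$ of vectors of equal Euclidean length has size at least $h^{d_j}/(dh^2)\ge P^{d_j/3-1}$.

The *nodes* of level $j$ are the elements of $\{0,\dots,k-1\}\times\mathbb F_P^{d_j}$. For $x\in\mathbb F_P^{d_j}$ and $a\in\mathcal A_j$, the *block* $(x,a)$ consists of the $k$ nodes $(i,x+ia)$. For $z\in\mathbb F_P$, the *cluster* $(a,z)$ consists of the blocks $(x,a)$ with $\langle x,a\rangle=z$.

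The clusters partition the blocks, and each has $P^{d_j-1}$ pairwise disjoint blocks. The number of blocks $\Gamma_j$ satisfies
$$P^{d+7t}\le\Gamma_j\le P^{2d},\qquad\text{so}\qquad B\Gamma_j\ge DP^{6t}.\tag{3}$$

**Lemma 7.** *A block that has two nodes covered by a cluster belongs to that cluster.*

*Proof.* Suppose $x'+ia'=x+ia$ and $x'+i'a'=y+i'a$, where $i\ne i'$ and $\langle x,a\rangle=\langle y,a\rangle$. Subtracting and taking the inner product with $a$ gives $\langle a-a',a\rangle\equiv0\pmod P$. Over the integers, this number equals $\|a-a'\|^2/2$, which lies in $[0,P)$. Hence $a'=a$, and then $x'=x$. ∎

### B.2 The Distribution

Use $B$ independent *copies* of the following construction, on disjoint sets of $kP^d$ features. A node at level 1 is a single feature. A node at level $j$ will be a set of $k^{j-1}$ features. The *pairs of a block* are the feature pairs that meet two different nodes of the block.

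For $j=1,\dots,t$, do the following.

1. Declare each level-$j$ block *open* or *closed*, independently and with equal probability.
2. Choose a uniformly random cluster. If fewer than a quarter of its blocks are closed, stop and call the copy *incomplete*.
3. If $j<t$, choose a uniformly random injection from the nodes of level $j+1$ to the closed blocks of this cluster. Each new node consists of the features of its block. Such an injection exists because $kP^{d_j-2}\le P^{d_j-1}/4$.
4. If $j=t$, choose one closed block of the cluster uniformly. Let $Q$ be its set of $k^t$ features.

Call the blocks chosen in steps 3 and 4 *selected*. By Chebyshev's inequality, a copy is incomplete with probability at most $4tP^{-28t}\le P^{-t}$.

A complete copy also has a *secret pair*, chosen uniformly from the pairs in $Q$. It is a pair of exactly one selected block $g^*$, whose level we call the level of the secret pair. Given the construction and $g^*$, the secret pair is uniform among the pairs of $g^*$.

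Let $\pi_j$ be the fraction of the pairs in $Q$ that have level $j$. It depends only on $j$, $k$ and $t$. Condition on all choices below level $j$ and on which level-$j$ blocks are open. Then every level-$j$ block $g$ satisfies
$$\Pr[g^*=g]\le4\pi_j/\Gamma_j.\tag{4}$$
Indeed, the cluster of $g$ is chosen with probability $P^{d_j-1}/\Gamma_j$. Later choices are made on node labels, independently of the injection. So if the secret pair has level $j$, its block is uniform among at least $P^{d_j-1}/4$ closed blocks.

We generate the stream by independent Poisson processes. Put $\tau_j=\rho^j$ and $\varepsilon=\rho^{-t}$.

- Each open level-$j$ block emits uniformly random pairs of that block at rate $1/\tau_j$.
- A secret pair of level $j$ is emitted at rate $\varepsilon/\tau_j$. Its *window* is $[0,\tau_j]$.
- One padding pair, on two unused features, is emitted at rate $n/(3\tau_t)$.

Given the construction, the first $n$ arrivals are an iid sample from a distribution on pairs. These are the training examples.

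**The support is $(kt+2)$-colorable.** Give color $(j,i)$ to the features of each level-$j$ node $(i,x)$ that lies in no selected block. Give all of $Q$ one further color, and then recolor one feature of the secret pair with a last color. The padding pair reuses any two colors.

Consider a pair of an open level-$j$ block. If neither of its two nodes lies in a selected block, their colors differ in $i$. If exactly one does, its features use later colors than the other's. If both do, Lemma 7 puts the open block in the chosen cluster. Blocks of a cluster are disjoint, so the open block would itself be selected, which is impossible.

**The time horizon.** Each copy has total rate at most $1$, and $n/(3\tau_t)\ge2B$ by (2). So the expected number of arrivals is at most $n/2$ by time $\tau_t$, and at least $2n$ by time $6\tau_t$. Except with probability $4/n$, there are at most $n$ arrivals by the first time and at least $n$ by the second.

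From now on we stop the processes at time $6\tau_t$. If fewer than $n$ examples have arrived, we take the output to be a constant coloring.

Put $\delta=2P^{-d}$. For any fixed copy and any outcome of the construction, each of the following events has probability at most $\delta$:

- its secret pair arrives at all, since the expected number of arrivals is at most $6/\rho$;
- for a given $j$, one of its blocks above level $j$ emits during $[0,\tau_j]$, since the expected number of such arrivals is at most $2P^{2d}/\rho$.

### B.3 An Early Secret Pair Is Forgotten

Call a copy *spoiled* if its secret pair arrives in its window and is monochromatic in the output. For a copy $b$, let $C_b$ be the event that no other copy is spoiled. Let $E_b$ be the event that $C_b$ holds, copy $b$ is complete, and its secret pair is monochromatic in the output.

We compare two modified experiments. Under $\Pr_b^0$, the secret pair of copy $b$ never arrives. Under $\Pr_b^1$, it arrives exactly once, at a uniform time in its window.

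**Lemma 8.**
$$\frac1B\sum_b\big|\Pr\nolimits_b^1[E_b]-\Pr\nolimits_b^0[E_b]\big|\le2\delta+36P^{-5t/2}.$$

*Proof.* Fix a level $j$. Let $Z$ consist of the algorithm's state at time $\tau_j$ and the number of examples it has read. Its entropy is at most $2M$ nats.

For an open level-$j$ block $g$ of copy $b$, let $X_{b,g}$ record the times and pairs that it emits during $[0,\tau_j]$. Let $W$ consist of the whole construction and all other arrivals. Given $W$, the records are independent. Hence for every value $w$ of $W$,
$$\sum_{b,\ g\text{ open}}I(Z;X_{b,g}\mid W=w)\le2M.\tag{5}$$

Let $\Omega_b$ consist of the part of $W$ that concerns the other copies and the padding pair, together with the choices and block arrivals of copy $b$ below level $j$. Let $O_b$ specify which level-$j$ blocks of copy $b$ are open. Call copy $b$ *quiet* if neither its secret pair nor its blocks above level $j$ emit during $[0,\tau_j]$.

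Define $I_{b,g}$ to be the mutual information between $Z$ and $X_{b,g}$ in the following experiment: fix $\Omega_b$ and $O_b$, declare $g$ open, and make copy $b$ quiet. Set $I_{b,g}=0$ if the copy never reaches level $j$. This quantity depends only on $\Omega_b$ and the entries of $O_b$ other than $g$. In particular, it does not depend on which level-$j$ cluster is chosen in copy $b$.

When $g$ is in fact open and copy $b$ is in fact quiet, $I_{b,g}$ equals the corresponding term of (5). If the copy reaches level $j$, this event has probability at least $(1-2\delta)/2\ge1/4$, given the variables that determine $I_{b,g}$. Therefore $\sum_{b,g}\mathbb EI_{b,g}\le8M$. By (3) and Jensen's inequality,
$$\frac1{B\Gamma_j}\sum_{b,g}\mathbb E\sqrt{I_{b,g}}\le3P^{-5t/2}.\tag{6}$$

Now consider the two modified experiments on the event that $g^*=g$ in copy $b$. Condition on $\Omega_b$, on $O_b$ and on the remaining choices of that copy, but not on which pair of $g$ is secret. Delete the copy's arrivals above level $j$ during $[0,\tau_j]$. This changes each conditional probability by at most $\delta$.

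Up to time $\tau_j$, experiment $1$ is now the experiment defining $I_{b,g}$, conditioned on $X_{b,g}$ having exactly one arrival. That arrival is the secret pair. Experiment $0$ is the same experiment conditioned on no arrival, with the secret pair drawn independently.

The number of arrivals in $X_{b,g}$ is Poisson with mean $1$, so both conditioning events have probability greater than $1/3$. On either event, the average KL divergence of the law of $Z$ given $X_{b,g}$ from the law of $Z$ is thus at most $3I_{b,g}$. Apply Pinsker's inequality twice and then the triangle inequality. The two joint laws of $Z$ and the secret pair differ in total variation by at most
$$2\sqrt{3I_{b,g}/2}\le3\sqrt{I_{b,g}}.$$

The event $E_b$ is determined by $Z$, the secret pair, $\Omega_b$, and the arrivals after $\tau_j$. Under our conditioning, those later arrivals are independent of $Z$ and the secret pair, and have the same law in both experiments. So the same bound applies to the two probabilities of $E_b$.

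Finally, average over $g^*$ using (4) and over $b$ using (6). Level $j$ contributes at most $36\pi_jP^{-5t/2}$, and $\sum_j\pi_j=1$. The deletions contribute at most $2\delta$. ∎

### B.4 Completing the Proof

Let $\alpha$ be the probability that no copy is spoiled in the original experiment. Deleting the secret arrivals of copy $b$ changes the stream with probability at most $\delta$. Thus
$$\Pr\nolimits_b^0[C_b\text{ and }b\text{ is complete}]\ge\alpha-\delta-P^{-t}.$$

The output has fewer than $k^t=|Q|$ colors, so some pair in $Q$ is monochromatic. Under $\Pr_b^0$, the secret pair is uniform in $Q$ even given the output and $C_b$. Since $k^{2t}\le P^t$,
$$\Pr\nolimits_b^0[E_b]\ge P^{-t}\big(\alpha-\delta-P^{-t}\big).\tag{7}$$

In the original experiment, given the construction, a secret pair arrives exactly once and within its window with probability at least $\varepsilon\exp(-6/\rho)\ge\varepsilon/2$. So copy $b$ is the only spoiled copy with probability at least $(\varepsilon/2)\Pr_b^1[E_b]$. These events are disjoint for different $b$. By (2),
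$$\frac1B\sum_b\Pr\nolimits_b^1[E_b]\le\frac2{\varepsilon B}\le\frac2\rho.\tag{8}$$

Combining (7), (8) and Lemma 8 gives
$$\alpha\le\delta+P^{-t}+P^t\Big(\frac2\rho+2\delta+36P^{-5t/2}\Big)\le\frac32P^{-t}.$$

Outside the time-horizon event of probability at most $4/n$, every arrival in a window is a training example and the algorithm finishes. An output that fits the training examples then spoils no copy. The average success probability is therefore at most
$$\alpha+\frac4n\le2P^{-t}\le2D^{-1/(300t)}.$$
This holds for every fixing of the algorithm's random bits, so it also holds on average over them. Some outcome of the construction then gives the required distribution, which proves Theorem 3. ∎
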